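# Counting Is Enough: A Short Proof of Polynomial Time Moves for $\mathcal P^n$ Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short proof of the theorem of Kohli, Kumar and Torr on the polynomial time computation of optimal $\alpha\beta$-swap and $\alpha$-expansion moves for higher order clique potentials. During a move, each of their potentials becomes a concave function of a single count, or a sum of such functions. One elementary graph construction therefore handles every case, and general submodular function minimization is not needed. The proof also gives a stronger conclusion: a single st-mincut suffices for the entire family, and not only for the $\mathcal P^n$ Potts model.

The original work also states a converse for expansion moves. We show that this converse needs qualification, and prove a corrected form of it for every clique size $n\ge 4$.

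## I. INTRODUCTION

Many labelling problems in Computer Vision are solved by the $\alpha$-expansion and $\alpha\beta$-swap algorithms of Boykov *et al.* [1]. Each step of these algorithms selects the best labelling from an exponentially large neighbourhood of the current one. Their usefulness for a given energy depends on whether this *optimal move* can be found efficiently.

**Higher order cliques:** Kohli, Kumar and Torr [8] proved that it can be found in polynomial time in three cases, for cliques of any size:

1. swaps, for concave non-decreasing functions of a sum of pairwise terms;
2. expansions, for increasing linear functions of a sum of metric terms;
3. both moves, for the $\mathcal P^n$ Potts model.

Their proof checks the submodularity inequality on all two-variable projections of each move energy. It then relies on the polynomial time minimization of arbitrary submodular functions, which is a substantial theorem in itself [5], [7]. A separate graph construction treats the third case. Fix *et al.* [3, Theorem 4.4] later gave a short proof that expansions are submodular for a class containing the $\mathcal P^n$ Potts model. They minimize by submodular flow and do not address the first case.

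**Moves as counts:** In a swap, a clique potential of the first kind depends only on *how many* variables choose $\beta$. The sum of its pairwise terms is a concave quadratic in this number. The other two cases reduce to concave functions of counts just as quickly. Each case then takes a few lines, and the only external result used is that an st-mincut can be found in polynomial time.

The tools are known. The graph for concave functions of a count is due to Kohli, Ladický and Torr [9] (see also [10]), and identity (4) below appears in Stobbe and Krause [12, Appendix C]. We prove both. Gupta *et al.* [6, Section 2.1] express a sum of pairwise terms over a clique through label counts. The last inequality in our proof of Theorem 1 is also used in [8], and our proof of Theorem 2 is the pairwise calculation of [1], [11]. Our contribution is to reduce all three cases to the one construction. We are not aware of an earlier statement that the whole first case is solved by an st-mincut.

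**Organization of the Paper:** Section II fixes the notation and gives the graph construction. Section III recalls the two moves. Section IV proves the main result as Theorems 1–3, numbered as in [8]. Section V, on which the main result does not depend, treats the converse of Theorem 2. Section VI concludes.

## II. PRELIMINARIES

A labelling $\mathbf x$ assigns to each variable $i\in\mathcal V$ a label $x_i$ from a finite set $\mathcal L$. Its energy is

$$E(\mathbf x)=\sum_{i\in\mathcal V}\psi_i(x_i)+\sum_{c\in\mathcal C}\psi_c(\mathbf x_c),\tag{1}$$

where the unary potentials $\psi_i$ are arbitrary and each clique $c$ has at least two variables. Our running time bounds assume, as usual, that the potentials can be evaluated in polynomial time.

### A. Submodular Functions and Count Terms

A function of binary variables $\mathbf t$ is *submodular* if every function $p$ obtained from it by fixing all but two variables (a *projection*) satisfies

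$$p(0,0)+p(1,1)\le p(0,1)+p(1,0).\tag{2}$$

For a set $A$ of $m$ variables, let $t(A)=\sum_{i\in A}t_i$. A *count term* is a function $g(t(A))$ whose values $g(0),\dots,g(m)$ form a concave sequence, i.e.

$$g(k-1)+g(k+1)\le 2g(k),\qquad 0<k<m.\tag{3}$$

Constants and functions of one binary variable are count terms, since (3) is vacuous for $m\le1$. For a count term, (2) is an instance of (3) if both free variables lie in $A$, and is an equality otherwise. Sums of count terms are therefore submodular.

### B. Minimizing Count Terms using Graph Cuts

The cost of an st-cut in a directed graph is the total capacity of the edges from the source side to the sink side. For non-negative capacities, a cheapest cut can be found in polynomial time [2].

*Lemma 1 ([9], [12]):* A sum of count terms can be minimized by one st-mincut. A term on $m$ variables contributes at most $m$ auxiliary nodes and $O(m^2)$ edges.

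*Proof:* Take a term with $m\ge1$. Put $d_r=g(r)-g(r-1)$ and $w_r=d_r-d_{r+1}$, so that $w_r\ge0$ by (3). Then

$$g(k)=g(0)+d_mk+\sum_{r=1}^{m-1}w_r\min(k,r),\tag{4}$$

because the two sides agree at $0$ and both increase by $d_k$ from $k-1$ to $k$.

Create a node $v_i$ for each variable, with $t_i=1$ meaning that $v_i$ is on the sink side. Up to a constant, a summand $d\,t_i$ is the cost of an edge from the source to $v_i$ of capacity $d$ if $d\ge0$, or from $v_i$ to the sink of capacity $-d$ if $d<0$.

For a summand $w_r\min(t(A),r)$, add a node with an edge of capacity $rw_r$ from the source and an edge of capacity $w_r$ to each $v_i$, $i\in A$. This node costs $rw_r$ on the sink side and $w_r\,t(A)$ on the source side, so its cheaper placement gives the summand.

The auxiliary nodes can be placed independently. Hence, for each $\mathbf t$, the cheapest cut consistent with $\mathbf t$ costs the given sum plus a fixed constant. ∎

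## III. MOVE MAKING ALGORITHMS

A move changes the current labelling $\mathbf x$ according to a binary vector $\mathbf t$. Only *active* variables can change.

**$\alpha\beta$-swap:** Here $\alpha\neq\beta$, and variable $i$ is active if $x_i\in\{\alpha,\beta\}$. It receives $\alpha$ if $t_i=0$ and $\beta$ if $t_i=1$.

**$\alpha$-expansion:** Variable $i$ is active if $x_i\ne\alpha$. It keeps $x_i$ if $t_i=0$ and receives $\alpha$ if $t_i=1$.

The *move energy* of a potential is its value on the new labelling, viewed as a function of $\mathbf t$. An optimal move minimizes the sum of the move energies.

Unary potentials always give count terms. By Lemma 1, if the move energy of every clique is a sum of count terms, then **the optimal move for the whole energy (1) is found in polynomial time by one st-mincut.** It remains to verify this condition.

## IV. OPTIMAL MOVES FOR $\mathcal P^n$ FUNCTIONS

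Fix a clique $c$. Let $A$ be its set of active variables, and write $m=|A|$ and $k=t(A)$. The first two theorems concern potentials

$$\psi_c(\mathbf x_c)=f\big(\mathcal Q(\mathbf x_c)\big),\qquad \mathcal Q(\mathbf x_c)=\sum_{i,j\in c,\ i<j}\phi(x_i,x_j).\tag{5}$$

Here $f$ is defined on an interval containing the values of $\mathcal Q$. Both $f$ and $\phi$ may vary from clique to clique.

### A. Conditions for $\alpha\beta$-swaps

*Theorem 1:* Let $f$ be concave and non-decreasing, and let $\phi$ be symmetric with

$$\phi(a,a)+\phi(b,b)\le2\phi(a,b)\qquad\forall a,b\in\mathcal L.\tag{6}$$

Then every swap move energy of (5) is a count term. Hence the optimal swap is found by one st-mincut.

*Proof:* After the move, $k$ variables of $A$ have label $\beta$ and $m-k$ have label $\alpha$. Pairs outside $A$ contribute a constant to $\mathcal Q$. Each $j\in c\setminus A$ contributes $(m-k)\phi(\alpha,x_j)+k\phi(\beta,x_j)$ through its pairs with $A$. Pairs inside $A$ contribute

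$$\binom{m-k}{2}\phi(\alpha,\alpha)+k(m-k)\,\phi(\alpha,\beta)+\binom k2\phi(\beta,\beta).$$

Thus $\mathcal Q=q(k)$ is a polynomial of degree at most two. Its coefficient of $k^2$ is $\tfrac12\phi(\alpha,\alpha)+\tfrac12\phi(\beta,\beta)-\phi(\alpha,\beta)\le0$, so $q$ is concave. As $f$ is concave and non-decreasing, for $0<k<m$ we get

$$f(q(k-1))+f(q(k+1))\le2f\!\left(\frac{q(k-1)+q(k+1)}2\right)\le2f(q(k)).\qquad∎$$

The hypothesis in [8] is $\phi(a,b)\ge\phi(d,d)$ for all $a,b,d$, which implies (6).

### B. Conditions for $\alpha$-expansions

*Theorem 2:* Let $\phi$ be a metric and let $f(q)=\sigma q+\tau$ with $\sigma\ge0$. Then every expansion move energy of (5) is a sum of count terms. Hence the optimal expansion is found by one st-mincut.

*Proof:* The contribution of a pair $i,j$ to $\mathcal Q$ is an affine function of $(t_i,t_j)$ minus $\lambda t_it_j$, where

$$\lambda=\phi(x_i,\alpha)+\phi(\alpha,x_j)-\phi(x_i,x_j)\ge0.$$

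The function $-\lambda t_it_j$ is the count term on $\{i,j\}$ with values $0,0,-\lambda$. Multiplying by $\sigma\ge0$ preserves count terms. ∎

### C. Graph Cuts for the $\mathcal P^n$ Potts Model

A $\mathcal P^n$ Potts potential on $n$ variables equals $\gamma_l$ if they all have label $l$, and equals $\gamma_{\max}$ if two of them differ. It is required that $\gamma_l\le\gamma_{\max}$ for all $l$.

*Theorem 3:* Every swap or expansion move energy of a $\mathcal P^n$ Potts potential is a count term. Hence both optimal moves are found by one st-mincut.

*Proof:* In either move, active variables with different values of $t_i$ receive different labels. So the move energy is $\gamma_{\max}$ whenever $0<k<m$. Each of $k=0$ and $k=m$ determines the labelling of the clique and gives a value of at most $\gamma_{\max}$. Such a sequence satisfies (3). ∎

Theorem 3 of [8] is phrased for $f(\max_{i<j}\phi(x_i,x_j))$, with $\phi$ a $\mathcal P^2$ Potts potential and $f$ increasing and linear. For any non-decreasing $f$, this is the $\mathcal P^n$ Potts potential with parameters $f(\gamma_l)$ and $f(\gamma_{\max})$, so it is covered. Moreover, only $w_1$ and $w_{m-1}$ can be non-zero in (4). We therefore need at most two auxiliary nodes per clique, as in [8].

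This completes the proof of the main result.

## V. THE CONVERSE FOR $\alpha$-EXPANSIONS

Theorem 2 of [8] also asserts that, for a metric $\phi$ and a continuous $f$, optimal expansions can be computed in polynomial time *only if* $f$ is increasing and linear. Besides allowing constant $f$, this assertion needs two qualifications.

**It fails for individual metrics.** Let $\phi(a,b)=1$ for $a\ne b$, and let $f(q)=\min(q,1)$. Then (5) is a $\mathcal P^n$ Potts potential, and Theorem 3 applies.

**It fails for cliques of size at most three.** Let $f$ be any concave non-decreasing function on $[0,\infty)$, and let $R_{t_it_j}$ be a projection of $\mathcal Q$ under an expansion. We have $R_{11}=0$ for two variables, and $R_{11}=2\phi(\alpha,d)$ if there is a third variable with label $d$. In both cases $R_{11}\le\min(R_{01},R_{10})$, using the triangle inequality. Theorem 2 gives $R_{00}\le R_{01}+\delta$, where $\delta=R_{10}-R_{11}\ge0$. Hence

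$$f(R_{00})-f(R_{01})\le f(R_{01}+\delta)-f(R_{01})\le f(R_{10})-f(R_{11}).$$

The move energy is thus submodular, and sums of submodular terms on at most three binary variables can be minimized by an st-mincut [11].

Once the metric is allowed to vary and $n\ge4$, the converse does hold.

*Theorem 4:* Let $n\ge4$, and let $f:[0,\infty)\to\mathbb R$ be continuous and not of the form $\sigma q+\tau$ with $\sigma\ge0$. There is a metric on three labels for which the potential (5) on $n$ variables has a non-submodular expansion move energy. Further, finding an optimal expansion is NP-hard for energies composed of copies of this potential and rational unary potentials.

*Proof:* For positive rationals $u,h$, take the labels $a=-u$, $\alpha=0$ and $b=h/(n-1)$ with the usual distance on the line. Suppose a clique has $k$ labels $a$, has $z\in\{0,1\}$ labels $b$, and has label $\alpha$ elsewhere. Counting the pairs that cross each of the two gaps shows that its potential is

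$$F(k,z)=f\big(uk(n-k)+hz\big).\tag{7}$$

This expression is unchanged when $k$ is replaced by $n-k$.

We reduce from finding a maximum cut in an unweighted graph $G$, which is NP-hard [4]. Give each vertex $i$ a variable with current label $a$, and let $y_i=1-t_i$ indicate that it keeps this label.

To pad cliques to size $n$, add $n-2$ variables with current label $\alpha$ and $n-2$ with current label $a$. The former cannot change. The latter are held at $a$ by a unary penalty exceeding the total range of all other terms, which will be linear in the size of $G$.

*Case 1: $f(q)=\sigma q+\tau$ with $\sigma<0$.* Take $u=h=1$. The projection $F(y_i+y_j,0)$ has coefficient $-2\sigma>0$ on $t_it_j$, so it violates (2). For each edge $ij$ use two padded cliques, with total move energy

$$F(y_i+y_j,0)+F(n-2+y_i+y_j,0)=2\tau+2\sigma(n-2)+2\sigma|y_i-y_j|.$$

Since $\sigma<0$, an optimal move gives a maximum cut.

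*Case 2: $f$ is not affine.* Write $D_k=F(k,1)-F(k,0)$. We choose $u$ and $h$ by the following lemma, which is proved in the Appendix.

*Lemma 2:* If $n\ge4$ and $f$ is continuous and not affine, there are positive rationals $u,h$ with $\lambda:=D_2-D_1\ne0$.

Let $y$ and $z$ indicate that two variables with current labels $a$ and $b$ keep them. Padding realizes both $F(1+y,z)$ and $F(n-2+y,z)=F(2-y,z)$ as projections. Their coefficients of $yz$ are $\lambda$ and $-\lambda$, so one of them violates (2).

Fix a rational $\mu$ such that $\epsilon=D_1+D_2-\mu$ lies in $[0,|\lambda|)$. For each edge $ij$, introduce two new variables with current label $b$ and indicators $z,z'$. Use four padded cliques and two unary potentials, with total move energy

$$\begin{aligned}&F(1+y_i,z)+F(2-y_j,z)+F(1+y_j,z')+F(2-y_i,z')-\mu(z+z')\\&\qquad=K+\epsilon(z+z')+\lambda(y_i-y_j)(z-z'),\end{aligned}$$

where $K=2F(1,0)+2F(2,0)$. The minimum over $z,z'$ is

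$$K-(|\lambda|-\epsilon)\,|y_i-y_j|.$$

Again an optimal move gives a maximum cut. The constants $u,h,\mu$ depend only on $f$ and $n$, so the reduction takes polynomial time. ∎

## VI. CONCLUSIONS

The move energies of the three tractable families in [8] are sums of concave functions of counts. This one fact gives their submodularity, their polynomial time minimization and an explicit graph for each of them.

For potentials of the form (5) with $n\ge4$ and $f$ continuous, the condition for expansions is also sharp. Unless $\mathrm P=\mathrm{NP}$, optimal expansions are computable in polynomial time for every metric exactly when $f$ is affine and non-decreasing.

## APPENDIX I: PROOF OF LEMMA 2

Suppose that $D_1=D_2$ for all positive rationals $u,h$. Put $q=2(n-2)u$ and $\rho=(n-1)/(2n-4)$, so that $\rho<1$ because $n\ge4$. By (7),

$$f(q+h)-f(q)=f(\rho q+h)-f(\rho q)$$

for all positive rationals $q,h$. Iterating this identity and using continuity gives

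$$f(q+h)-f(q)=f(h)-f(0).$$

Thus $f-f(0)$ is additive on the positive rationals, and hence linear on them. By continuity $f$ is affine on $[0,\infty)$, a contradiction. ∎
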